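\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title[When is the $F_{\max}$-test optimal?]{When Is the $F_{\max}$-Test Optimal? Sharp Detection Boundaries for One-Way ANOVA with Gaussian Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

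\begin{document}

\begin{abstract}
The $F_{\max}$-test for functional one-way ANOVA rejects when the largest pointwise $F$ statistic is large. We compare it with the best test that knows the covariance function, for Gaussian curves on an interval and alternatives separated from the null hypothesis in the standardized supremum norm. Let $m$ be the expected maximum of the standardized noise, let $V$ be the largest $p$-variation of a section of its correlation function, and put $L=\log(3+V)$. We prove that every test needs a separation of at least $(1-\eps)m-C_\eps\sqrt L$, whereas the $F_{\max}$-test, in its large-sample form, needs at most $m+C$. The test is therefore asymptotically minimax, with the exact constant, whenever $L=o(m^2)$. As $m\to\infty$ this covers all correlation functions that decrease with distance, with no stationarity or scaling assumption. If in addition $m^2=o(n)$, the permutation $F_{\max}$-test attains the same boundary without knowing the covariance. In general the large-sample test needs at most $C\sqrt L$ times as many curves as the best test, and on $M$ design points at most $C\sqrt{\log M}$ times as many. Both orders are attained.
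\end{abstract}

\maketitle

{\it Keywords:} chaining; Gaussian process; minimax testing; permutation test; pointwise $F$-test; supremum norm.

\section{Introduction}

When groups of curves are compared, the difference of interest is often confined to a part of the domain that is not known beforehand. The electrocardiograms analysed by \citet{ZCTW} are an example. Ischemic and normal subjects were separated there by a test that looks for the largest pointwise discrepancy, but not by a test that averages the discrepancies. Neighbouring values of such curves are strongly dependent, and the successful test uses this dependence only to set its critical value. One may therefore suspect that a test which exploits the covariance more fully would detect much smaller differences. We study this question for Gaussian curves.

Consider $k$ independent samples of Gaussian processes on $\calT=[a,b]$,
\begin{equation}\label{model}
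y_{i1},\dots,y_{in_i}\ \stackrel{i.i.d.}{\sim}\ \GP(\mu_i,\gamma),\qquad i=1,\dots,k,
\end{equation}
of total size $n$, and the hypothesis $H_0:\mu_1=\dots=\mu_k$. Let $F_n(t)$ be the classical $F$ statistic computed from the values of the curves at $t$. The globalized pointwise $F$ (GPF) test of \citet{ZL} and the $F_{\max}$-test of \citet{ZCTW} are based on
\[
T_n=\int_{\calT}F_n(t)\,dt\qquad\text{and}\qquad F_{\max}=\sup_{t\in\calT}F_n(t),
\]
respectively. A permutation test similar to the latter appears in \citet{RS}. \citet{ZCTW} studied the root-$n$ consistency of the $F_{\max}$-test, and their simulations showed that its power relative to the GPF test depends strongly on the correlation within the curves. Root-$n$ consistency is shared by many tests. It does not say how the detectable signal depends on $\gamma$, or whether another test could do better.

For the $L^2$ norm, the Karhunen--Lo\`eve expansion reduces the question to a heteroscedastic sequence model, in which the sum of squares attains the minimax rate for all variances \citep{LLM}. The supremum norm allows no such reduction. Exact constants are known for independent or white noise \citep{IS,LT,DS}. Under dependence, sharp boundaries are known for particular signals and noise structures, such as sparse vectors \citep{HJ} and rectangular bumps in stationary noise \citep{EMPW}. General sets of alternatives in Gaussian shift models were studied by \citet{ABDL}. More recently, \citet{APV} gave a lower bound in terms of a correlation functional of the set of alternatives, whose sharpness up to constants is taken up in the preprint arXiv:2612.47594. To our knowledge, neither the supremum norm boundary nor the efficiency of the $F_{\max}$-test has been determined for a general class of covariance functions.

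Our contributions are the following. Let $m$ be the expected maximum of the standardized noise, and let $L$ be the logarithmic measure of oscillation of its correlation function defined in (\ref{mL}) below. The quantity $L$ is bounded by an absolute constant whenever correlation decreases with distance. First, we show that the minimax separation in the standardized supremum norm is $(1+o(1))m$ whenever $L=o(m^2)$, and that the large-sample form of the $F_{\max}$-test attains it. The correlation may be nonstationary and may act on any number of scales. Secondly, for any finite $L$ we show that the efficiency of this test is at least of order $L^{-1/2}$, and that this order is attained. In particular, the test is not optimal for every covariance. Thirdly, when $L=o(m^2)$ and $m^2=o(n)$, we show that the permutation $F_{\max}$-test attains the boundary, so that knowing $\gamma$ brings no first-order gain. Lastly, we show that the worst-case efficiency on $M$ design points is of order $(\log M)^{-1/2}$.

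The main work is the lower bound, because the least favourable signal has a different shape for each covariance. We build it from an independent copy of the noise, by locating the maximum of the copy and keeping one of its components at each scale around that location. Two ideas are borrowed. Measuring scales by the law of the maximizer goes back to Fernique's work on majorizing measures; see \citet{Tal}. Truncating a likelihood ratio at every scale before taking its second moment is familiar from multiplicative chaos \citep{Ber}, and \citet{ACHZ} treat a related detection problem on trees. In our setting no tree and no independence between scales are given. The new step is to obtain the required near-orthogonality from the variation of the correlation function alone.

Section \ref{sec.main} states the main results, Section \ref{sec.disc} treats discretization, and Section \ref{sec.conc} concludes. All proofs are in the Appendix.

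\section{Main Results}\label{sec.main}

\subsection{The Detection Radius}

Let $\gamma_w(s,t)=\gamma(s,t)/\sqrt{\gamma(s,s)\gamma(t,t)}$ and $q=k-1\ge1$. Fix $p\ge1$. We work under the following assumptions.

\medskip
\centerline{\bf Condition G}
\begin{enumerate}
\item The curves follow (\ref{model}), with continuous means and continuous sample paths.
\item $\gamma(t,t)>0$ for all $t\in\calT$.
\item The sections of $\gamma_w$ have uniformly bounded $p$-variation:
\[
V=\sup_{s\in\calT}\ \sup_{N,\ t_0<\dots<t_N}\ \sum_{i=1}^N|\gamma_w(s,t_i)-\gamma_w(s,t_{i-1})|^p<\infty .
\]
\end{enumerate}

\noindent Given G2, Condition G3 holds if $\gamma$ is H\"older continuous with exponent $1/p$, which is the smoothness assumed by \citet{ZCTW}. Our bounds involve $\gamma$ only through
\begin{equation}\label{mL}
m=\E\sup_{t\in\calT}w(t),\quad w\sim\GP(0,\gamma_w),\qquad\text{and}\qquad L=\log(3+V).
\end{equation}

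Let $O$ be a $q\times k$ matrix whose rows are orthonormal and orthogonal to $(\sqrt{n_1},\dots,\sqrt{n_k})$. In terms of the group means $\bar y_i$, put
\begin{equation}\label{Z}
\bZ(t)=\frac{O\,(\sqrt{n_1}\,\bar y_1(t),\dots,\sqrt{n_k}\,\bar y_k(t))^T}{\sqrt{\gamma(t,t)}}=\bdelta(t)+\bw(t).
\end{equation}
The $q$ components of $\bw$ are i.i.d.\ $\GP(0,\gamma_w)$. We write $|\cdot|$ for the Euclidean norm and $\|\bdelta\|=\sup_t|\bdelta(t)|$. Then
\[
\|\bdelta\|^2=\sup_{t\in\calT}\sum_{i=1}^k\frac{n_i\{\mu_i(t)-\bar\mu(t)\}^2}{\gamma(t,t)},\qquad \bar\mu=\frac1n\sum_{i=1}^k n_i\mu_i,
\]
is the largest noncentrality parameter of the pointwise $F$-tests.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The \emph{radius} of a test is the infimum of those $r$ for which its power is at least $1-\beta$ whenever $\|\bdelta\|\ge r$. The \emph{minimax radius} $r_*$ is the infimum of the radii of all level-$\alpha$ tests. These tests may be randomized and may depend on $\gamma$. Since $\bZ$ is sufficient in the submodel $\bar\mu=0$, it is enough to consider tests based on $\bZ$, and $r_*$ does not depend on the sample sizes.

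The \emph{large-sample $F_{\max}$-test} replaces the pooled variance in $F_n(t)$ by $\gamma(t,t)$. It rejects when $\|\bZ\|>c_\alpha$, where $c_\alpha$ is the $(1-\alpha)$-quantile of $\|\bw\|$. The variable $\|\bZ\|^2/q$ is the limit of $F_{\max}$ in Propositions 2.1 and 2.3 of \citet{ZCTW}. Let $r_{\max}$ be the radius of this test. For fixed means and group proportions, $\bdelta$ is proportional to $\sqrt n$. The \emph{efficiency} $(r_*/r_{\max})^2$ is therefore a ratio of required sample sizes.

Throughout, $c$ and $C$ denote positive constants that depend only on $k,p,\alpha,\beta$, and $C_\eps$ may also depend on $\eps$.

\subsection{The Sharp Detection Boundary}

\begin{theorem}\label{thm.sharp}
Under Condition G, for every $\eps\in(0,1)$,
\[
(1-\eps)m-C_\eps\sqrt L\ \le\ r_*\ \le\ r_{\max}\ \le\ m+C .
\]
Hence, along any sequence of covariance functions with $L=o(m^2)$, we have $r_*/m\to1$ and $r_{\max}/r_*\to1$.
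\end{theorem}

The alternatives used for the lower bound are finite linear combinations of the sections $\gamma_w(s,\cdot)$. The bound therefore remains true if the components of $\bdelta$ are required to lie in the reproducing kernel Hilbert space of $\gamma_w$.

Some restriction on the oscillation of $\gamma_w$ is necessary. The next theorem determines how much the test can lose.

\begin{theorem}\label{thm.loss}
(i) Under Condition G, $r_{\max}\le CL^{1/4}r_*$.

(ii) For every integer $d\ge1$ there is a covariance function satisfying Condition G for which $L\le Cd$, $m\ge\sqrt d/2$ and $r_{\max}\ge c\,d^{1/4}r_*$.
\end{theorem}

In part (ii) we have $L=O(m^2)$, and the efficiency tends to zero as $d\to\infty$. Thus the condition $L=o(m^2)$ in Theorem \ref{thm.sharp} cannot be weakened to $L=O(m^2)$.

Call $\gamma_w$ \emph{monotone} if, for every $s$, the function $\gamma_w(s,\cdot)$ is nondecreasing on $[a,s]$ and nonincreasing on $[s,b]$. Then G3 holds with $p=1$ and $V\le4$. The class contains the Mat\'ern, powered exponential and rational quadratic correlations with all parameter values, as well as that of Brownian motion. It is closed under mixtures and under increasing changes of time.

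\begin{corollary}\label{cor.mono}
Under Condition G, over all monotone correlation functions, the efficiency $(r_*/r_{\max})^2$ is bounded below by a positive constant depending only on $k,\alpha,\beta$. It tends to $1$, uniformly over this class, both as $m\to0$ and as $m\to\infty$.
\end{corollary}

\subsection{Unknown Covariance}

We now return to the statistic $F_{\max}$ itself. The \emph{permutation $F_{\max}$-test} rejects if at most a fraction $\alpha$ of the $n!$ relabellings of the curves give a value of $F_{\max}$ at least as large as the observed one. It has level $\alpha$ for every $n$ and does not use $\gamma$.

\begin{theorem}\label{thm.perm}
Consider a sequence of problems satisfying Condition G, with $k$ and $p$ fixed, in which $L=o(m^2)$ and $m^2=o(n)$. Let $\eps\in(0,1)$.

(i) The power of the permutation $F_{\max}$-test tends to $1$ uniformly over $\|\bdelta\|\ge(1+\eps)m$.

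(ii) For every sequence of level-$\alpha$ tests, even tests that use $\gamma$, the infimum of the power over $\|\bdelta\|\ge(1-\eps)m$ is at most $\alpha+o(1)$.
\end{theorem}

No balance between the group sizes is required.

\section{Effect of Discretization}\label{sec.disc}

Let $t_1<\dots<t_M$ be any design points in $\calT$, with $M\ge2$. Define $m_M$, $V_M$ and $L_M$ as before, with all time arguments restricted to these points. Then $V_M\le\min(V,2^pM)$. In this section the size of an alternative is $\max_i|\bdelta(t_i)|$. Let $r_{\max,M}$ be the radius of the level-$\alpha$ test based on $\max_i|\bZ(t_i)|$. Let $r_{*,M}$ be the minimax radius among all tests, including those that see the complete curves.

\begin{theorem}\label{thm.disc}
Under G1 and G2, for every grid and every $\eps\in(0,1)$,
\[
(1-\eps)m_M-C_\eps\sqrt{L_M}\ \le\ r_{*,M}\ \le\ r_{\max,M}\ \le\ m_M+C,
\]
and $r_{\max,M}\le C(\log M)^{1/4}r_{*,M}$. For every $M\ge2$ there are a covariance function and a grid of $M$ points with $r_{\max,M}\ge c(\log M)^{1/4}r_{*,M}$.
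\end{theorem}

Thus, when $L_M=o(m_M^2)$, observing the curves between the design points gives no first-order help in detecting a difference at those points.

A small example shows why the usual least favourable alternatives do not suffice. Take $N$ consecutive blocks of $N^4$ points each, with correlation $1/2$ within blocks and $0$ between blocks. Then $L_M\le C$. Choosing the best block, and then the best point in it, shows that $m_M\ge(3-o(1))\sqrt{\log N}$. By Theorem \ref{thm.disc}, the same lower bound holds for $r_{*,M}$. A spike at one unknown point is already detected at height $(1+o(1))\sqrt{5\log N}$, by subtracting the block averages. A signal proportional to $\gamma_w(s,\cdot)$, with $s$ unknown, is detected at height $(2+o(1))\sqrt{\log N}$ from the block averages alone. The hardest signals divide their height between the scales in a proportion dictated by the covariance.

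\section{Concluding Remarks}\label{sec.conc}

For Gaussian curves with $L=o(m^2)$, the expected maximum of the noise is the first-order detection boundary in the standardized supremum norm, and the $F_{\max}$-test attains it. No whitening, smoothing or projection of the curves can lower this boundary. When the correlation function oscillates strongly, such methods can gain a factor of order $\sqrt L$ in sample size, but no more.

These are worst-case statements for the supremum norm. They do not exclude that the GPF test is more powerful against a small difference spread over the whole interval. Our constants are not numerically explicit, and Theorem \ref{thm.perm} concerns permutation critical values rather than the bootstrap of \citet{ZCTW}. The proof uses the ordering of the real line, and we leave open the corresponding question for images and surfaces.

\appendix
\numberwithin{equation}{section}

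\section{Proofs of the Theoretical Results}

We use three standard facts. The first two are in \citet{LedTal} and the third is from \citet{Gor}.

\emph{Concentration.} A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and it deviates from its mean by more than $x$ in a given direction with probability at most $e^{-x^2/2}$. By approximation this applies to $\sup w$, $\sup|\bw|$ and $\inf|\bw|$.

\emph{Sudakov's inequality.} If $g$ is standard Gaussian and $z_1,\dots,z_N$ are at mutual distance at least $\rho$, then $\rho\sqrt{\log N}\le C\,\E\max_i\ip{g}{z_i}$.

\emph{Gordon's inequalities.} If $\bw_\nu$ consists of $\nu$ independent copies of $w$, then
\begin{equation}\label{gordon}
\sqrt\nu-1-m\le\E\inf_t|\bw_\nu(t)|\le\E\sup_t|\bw_\nu(t)|\le\sqrt\nu+m .
\end{equation}

We first state two lemmas about a fixed grid $t_1<\dots<t_M$. Choose unit vectors $u_1,\dots,u_M$ with $\ip{u_i}{u_j}=\gamma_w(t_i,t_j)$. Let $\calH$ be their span, $K$ their convex hull, and $g$ a standard Gaussian vector in $\calH$. For finite $S\subset K$ put $m(S)=\E\max_{z\in S}\ip gz$. The likelihood ratio of the shift $\xi\in\calH$ is
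\[
\Lambda_\xi(x)=\exp\{\ip x\xi-|\xi|^2/2\},\qquad\text{and}\qquad \E\Lambda_\xi(g)\Lambda_{\xi'}(g)=e^{\ip\xi{\xi'}}.
\]
Call a number $r$ \emph{undetectable} if, for every test $\phi:\calH\to[0,1]$ with $\E\phi(g)\le\alpha$, there is a $\xi\in\calH$ with $\max_i\ip\xi{u_i}\ge r$ and $\E\phi(\xi+g)<1-\beta$.

\begin{lemma}\label{lem.fine}
For every $\eps\in(0,1)$ there is a finite $S\subset K$ with $\log|S|\le C_\eps L_M$ such that $(1-\eps)m_M-m(S)-C_\eps$ is undetectable.
\end{lemma}

\begin{lemma}\label{lem.coarse}
If $S\subset K$ and $\log|S|\le H$, where $H\ge1$, then $cH^{-1/4}\{m(S)-C\}$ is undetectable.
\end{lemma}

\subsection{Proof of Lemma \ref{lem.fine}}

In this proof we write $m,V,L$ for $m_M,V_M,L_M$. It suffices to take $\eps\le1/10$ and to prove the claim with $1-7\eps$ in place of $1-\eps$. Let $A$ be a large constant. The symbol $o(1)$ denotes a quantity that tends to $0$ as $A\to\infty$, for fixed $\eps$ and $p$, \emph{uniformly in the grid and the covariance}. All requirements that $A$ be large are uniform in the same sense.

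Define the integers
\[
h_0=\lceil AL\rceil,\qquad h_{\ell+1}=\lfloor(1+\eps)h_\ell\rfloor,\qquad b_\ell=\lceil\sqrt{Lh_\ell}\,\rceil .
\]
For large $A$ we have $h_{\ell+1}\ge(1+\eps/2)h_\ell$, and hence $h_\ell\ge AL(1+\eps/2)^\ell$. It follows that
\begin{equation}\label{small}
\sum_{\ell\ge0}(\ell+1)(L/h_\ell)^{1/4}=o(1)\qquad\text{and}\qquad Vh_\ell^{7p}\le2^{b_\ell}\le 2^{h_\ell/2}\quad(\ell\ge0).
\end{equation}
For the second statement, put $y=h_\ell/L\ge A$. Since $L\ge1$, we have $\log(Vh_\ell^{7p})\le L(1+7p+7p\log y)\le L\sqrt y\log2$ for large $A$.

\medskip
\emph{Step 1: a change of time.} Let $i^*$ be the first index that maximizes $\ip g{u_i}$. Divide $[0,1)$ into consecutive intervals $J_1,\dots,J_M$ of lengths $P(i^*=i)$, and set $u(x)=u_i$ for $x\in J_i$. Given $g$, draw $U$ uniformly from $J_{i^*}$. Then $U$ is uniform on $[0,1)$, and $\ip g{u(U)}=\max_i\ip g{u_i}$.

Let $\mathcal D_j$ be the family of dyadic intervals of length $2^{-j}$, and let $I_j(x)$ be the one that contains $x$. Let $\bar u_j(x)\in K$ be the average of $u$ over $I_j(x)$, and put $\bar u_\infty=u$. Then $\bar u_j(U)$ is a martingale. For all but finitely many $x$, we have $\bar u_j(x)=u(x)$ for all large $j$.

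Write $\osc(I,z)$ for the oscillation of $\ip{u(\cdot)}z$ on $I$. The change of time preserves order, so the definition of $V$ and convexity give
\begin{equation}\label{bv}
\sum_{I\in\mathcal D_j}\osc(I,z)^p\le V\qquad(z\in K).
\end{equation}
For a difference of two elements of $K$ the same holds with $2^pV$. Also, for every $z$,
\begin{equation}\label{osc}
|\ip{\bar u_i(x)-\bar u_{i'}(x)}z|\le\osc(I_j(x),z)\qquad(j\le i,i'\le\infty).
\end{equation}

\medskip
\emph{Step 2: cutting the martingale into blocks.} Let $j=h_\ell$ and $v=\E|u(U)-\bar u_j(U)|^2$. By Sudakov's inequality, $\{u_1,\dots,u_M\}$ contains a $\rho$-net $\mathcal N$ with $|\mathcal N|\le2^{j/2}$, where $\rho^2=C(m+1)^2/j$. By (\ref{small})--(\ref{osc}), with all functions evaluated at $U$,
\begin{align*}
v=\E\ip{u-\bar u_j}u&\le\rho\sqrt v+\Big(\sum_{z\in\mathcal N}\E|\ip{u-\bar u_j}z|^p\Big)^{1/p}\\
&\le\rho\sqrt v+(V2^{-j/2})^{1/p}\le\rho\sqrt v+j^{-7}.
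\end{align*}
Hence $v\le C(m+1)^2/h_\ell$.

The range $[h_\ell,h_{\ell+1}]$ contains at least $(\eps/8)\sqrt{h_\ell/L}$ non-overlapping integer ranges of length $b_\ell$. Martingale increments over these ranges are orthogonal in $L^2$. So we can choose one of them, $[a_\ell,a_\ell+b_\ell]$, for which $D_\ell=\bar u_{a_\ell+b_\ell}-\bar u_{a_\ell}$ satisfies
\begin{equation}\label{gap}
\E|D_\ell(U)|^2\le\frac{C(m+1)^2}{\eps h_\ell}\Big(\frac L{h_\ell}\Big)^{1/2}.
\end{equation}
For $\ell\ge1$ put $\Delta_\ell=\bar u_{a_\ell}-\bar u_{a_{\ell-1}+b_{\ell-1}}$. Then, for all but finitely many $x$,
\begin{equation}\label{decomp}
u=\bar u_{a_0}+D_0+\Delta_1+D_1+\Delta_2+D_2+\cdots ,
\end{equation}
and the sum is finite. Let $f_\ell=\Delta_\ell/|\Delta_\ell|$ where $|\Delta_\ell|\ge1/h_\ell$, and $f_\ell=0$ elsewhere. Let $S$ be the set of values of $\bar u_{a_0}$. Then $\log|S|\le h_1\le4AL$.

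\medskip
\emph{Step 3: near-orthogonality.} Call $x$ \emph{regular} if $\bar u_j(x)=u(x)$ for all large $j$, and
\[
\osc\big(I_{a_\ell+b_\ell}(x),z\big)\le h_\ell^{-6}
\]
for every $\ell\ge0$ and every value $z$ of $\bar u_{a_\ell}$. By convexity, the inequality then holds for every value $z$ of $\bar u_j$ with $j\le a_\ell$. The function $\bar u_{a_\ell}$ takes at most $2^{a_\ell}$ values. By (\ref{bv}), each of them excludes at most $Vh_\ell^{6p}$ intervals of length $2^{-a_\ell-b_\ell}$. Therefore, by (\ref{small}),
\[
P(U\text{ is not regular})\le\sum_\ell Vh_\ell^{6p}2^{-b_\ell}\le\sum_\ell h_\ell^{-1}=o(1).
\]

Let $x$ be regular and $x'$ arbitrary. For $1\le\ell'<\ell$, inequality (\ref{osc}) gives $|\ip{\Delta_\ell(x)}{\Delta_{\ell'}(x')}|\le2h_{\ell-1}^{-6}$. Hence
\begin{equation}\label{cross}
|\ip{f_\ell(x)}{f_{\ell'}(x')}|\le 2h_\ell^2h_{\ell-1}^{-6}\le h_\ell^{-3}.
\end{equation}
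Next, $u-\Delta_\ell=D_{\ell-1}+D_\ell+\bar u_{a_{\ell-1}}+(u-\bar u_{a_\ell+b_\ell})$. At a regular point, the inner products of $\Delta_\ell$ with the last two terms are at most $h_{\ell-1}^{-6}$ and $2h_\ell^{-6}$ in absolute value. So, at a regular point,
\begin{equation}\label{along}
|\ip{f_\ell}{u-\Delta_\ell}|\le|D_{\ell-1}|+|D_\ell|+h_\ell^{-3}.
\end{equation}

It remains to compare vectors of the same level. Say that $x$ and $x'$ \emph{meet at level $\ell\ge1$} if $|\ip{f_\ell(x)}{f_\ell(x')}|>h_\ell^{-3}$. By (\ref{osc}), this forces
\[
\osc\big(I_{a_{\ell-1}+b_{\ell-1}}(x'),\Delta_\ell(x)\big)>h_\ell^{-5}.
\]
For fixed $x$, at most $(2h_\ell^5)^pV\le Vh_{\ell-1}^{7p}\le2^{b_{\ell-1}}$ intervals have this property. Hence, if $U'$ is uniform on $[0,1)$,
\begin{equation}\label{meet}
P(x\text{ and }U'\text{ meet at level }\ell)\le2^{-a_{\ell-1}}\le2^{-h_{\ell-1}} .
\end{equation}

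\medskip
\emph{Step 4: the random alternative.} For $\ell\ge0$, let $P_\ell(x)$ be the orthogonal projection onto the span of $\Delta_1(x),\dots,\Delta_\ell(x),D_\ell(x)$. It has rank at most $\ell+1$ and takes at most $2^{h_{\ell+1}}$ values. Put
\[
R_\ell=(1+\eps)\sqrt{2h_{\ell+1}\log2}.
\]
For large $A$ we have $R_\ell\ge\sqrt{\ell+1}+\sqrt{2(1+\eps)h_{\ell+1}\log2}$. By concentration and a union bound,
\begin{equation}\label{energy}
|P_\ell(x)g|\le R_\ell\qquad\text{for all $x$ and all $\ell\ge0$},
\end{equation}
except with probability at most $\sum_\ell2^{-\eps h_{\ell+1}}=o(1)$.

Write $\omega=(g,U)$, and from now on evaluate all functions of $x$ at $U$. Let $\calG$ be the event that $U$ is regular, that (\ref{energy}) holds, and that
\[
\ip gu\ge m-A,\qquad\ip g{\bar u_{a_0}}\le m(S)+A,\qquad\sum_{\ell\ge0}R_{\ell+1}|D_\ell|\le\eps(m+1).
\]
The first two inequalities hold with probability $1-o(1)$ by concentration. The last sum has expectation $o(1)(m+1)$, by (\ref{gap}) and (\ref{small}). Thus $P(\calG)=1-o(1)$. On $\calG$ define
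\[
\zeta_\ell=\sum_{i=1}^\ell\ip g{f_i}f_i,\qquad\xi_\ell=(1+\eps)^{-4}\zeta_\ell ,
\]
with $\zeta_0=\xi_0=0$. Both sequences are eventually constant. Call their limits $\zeta$ and $\xi$.

We first bound the height of $\xi$. By (\ref{energy}), $|\ip g{f_\ell}|\le R_\ell$ and $|\ip g{D_\ell}|\le R_\ell|D_\ell|$. The number $\ip g{f_\ell}\ip{f_\ell}{\Delta_\ell}$ equals $\ip g{\Delta_\ell}$ if $f_\ell\ne0$, and otherwise differs from it by at most $R_\ell/h_\ell$. So (\ref{decomp}) and (\ref{along}) give
\[
|\ip g{u-\bar u_{a_0}}-\ip\zeta u|\le3\sum_{\ell\ge0}R_{\ell+1}|D_\ell|+2\sum_{\ell\ge1}\frac{R_\ell}{h_\ell}\le3\eps m+1 .
\]
Hence $\ip\zeta u\ge(1-3\eps)m-m(S)-2A-1$. This lower bound is at most $m$, and $1-4\eps\le(1+\eps)^{-4}\le1$. Therefore
\begin{equation}\label{height}
\max_i\ip\xi{u_i}\ge(1-7\eps)m-m(S)-2A-1\qquad\text{on }\calG .
\end{equation}

We also need the lengths of the partial sums. By (\ref{cross}), the off-diagonal absolute row sums of the Gram matrix of $f_1,\dots,f_\ell$ are $o(1)$. So $\sum_{i\le\ell}f_if_i^T$ has operator norm at most $1+\eps$. Applying this operator to $P_\ell g$ gives $|\zeta_\ell|\le(1+\eps)R_\ell$. Put $H_\ell=h_{\ell-1}\log2$. Since $h_{\ell+1}\le(1+\eps)^2h_{\ell-1}$, we obtain
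\begin{equation}\label{length}
|\xi_\ell|^2/2\le(1+\eps)^{-2}H_\ell\qquad(\ell\ge1).
\end{equation}

\medskip
\emph{Step 5: a truncated second moment.} Let $\sigma=\sum_{\ell\ge1}2\ell R_\ell^2h_\ell^{-3}=o(1)$. Take $\omega,\omega'\in\calG$, with alternatives $\xi,\xi'$. Let $\ell_*$ be the last level at which $U$ and $U'$ meet, with $\ell_*=0$ if they never meet. Expanding the inner products, and using (\ref{cross}) and the definition of meeting, we get
\begin{equation}\label{overlap}
|\ip{\xi-\xi_{\ell_*}}{\xi'}|\le\sigma,\qquad|\ip{\xi-\xi_\ell}{\xi_\ell}|\le\sigma\quad\text{for all }\ell.
\end{equation}
Define
\[
B_\omega=\{x\in\calH:\ \log\Lambda_{\xi_\ell}(x)\le H_\ell/(1+\eps)\text{ for all }\ell\ge1\}
\]
and $\Lambda^*(x)=\E_\omega[1_{\calG}\,1_{B_\omega}(x)\Lambda_\xi(x)]$. Let $X$ be a standard Gaussian vector in $\calH$, independent of everything else.

Fix $\omega\in\calG$. By (\ref{length}) and (\ref{overlap}), $\log\Lambda_{\xi_\ell}(\xi+X)$ has mean at most $(1+\eps)^{-2}H_\ell+\sigma$ and variance at most $2H_\ell$. For large $A$ the threshold $H_\ell/(1+\eps)$ exceeds this mean by at least $\eps H_\ell/2$. Chebyshev's inequality gives
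\[
P_X(\xi+X\notin B_\omega)\le\sum_{\ell\ge1}\frac8{\eps^2H_\ell}=o(1).
\]
Hence $\E\Lambda^*(X)=1-o(1)$.

Now fix $\omega,\omega'\in\calG$. If $\ell_*=0$, then $\E_X\Lambda_\xi\Lambda_{\xi'}\le e^\sigma$. If $\ell_*=\ell\ge1$, write
\[
\Lambda_\xi=\Lambda_{\xi_\ell}\,\Lambda_{\xi-\xi_\ell}\,e^{-\ip{\xi_\ell}{\xi-\xi_\ell}}
\]
and bound the first factor on $B_\omega$. By (\ref{overlap}),
\[
\E_X[1_{B_\omega}\Lambda_\xi\Lambda_{\xi'}]\le e^{H_\ell/(1+\eps)+\sigma}\,\E_X[\Lambda_{\xi-\xi_\ell}\Lambda_{\xi'}]\le e^{H_\ell/(1+\eps)+2\sigma}.
\]
For independent $\omega$ and $\omega'$, the case $\ell_*=\ell$ has probability at most $e^{-H_\ell}$, by (\ref{meet}). Therefore
\[
\E\Lambda^*(X)^2\le e^\sigma+e^{2\sigma}\sum_{\ell\ge1}e^{-\eps H_\ell/(1+\eps)}=1+o(1).
\]
The two moment bounds give $\E|\Lambda^*(X)-1|=o(1)$.

Finally, for any test $\phi$ of level $\alpha$,
\[
\sup_{\omega\in\calG}\E_X\{1-\phi(\xi+X)\}\ge\E[\{1-\phi(X)\}\Lambda^*(X)]\ge1-\alpha-o(1).
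\]
This exceeds $\beta$ once $A$ is large enough in terms of $\eps,p,\alpha,\beta$. Together with (\ref{height}), this proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem.coarse}}

Let $\eta=(1-\alpha-\beta)/3$. Let $z^*$ maximize $\ip gz$ over $S$, with ties broken by a fixed rule, and put $G=\E(g\mid z^*)$. Jensen's inequality gives $\E e^{\ip Gy}\le e^{|y|^2/2}$ for all $y$. Taking for $y$ the value of $G$ on $\{z^*=z\}$ gives $P(z^*=z)e^{|y|^2/2}\le1$. Summing over $z$, we get $\E e^{|G|^2/2}\le e^H$.

Let $\lambda^4=\eta^2/(2H)$, and let $G'$ be an independent copy of $G$. The likelihood ratio of the random shift $\lambda G$ has second moment
\[
\E e^{\lambda^2\ip G{G'}}\le\E e^{\lambda^4|G|^2/2}\le e^{\lambda^4H}\le1+\eta^2 .
\]
So every level-$\alpha$ test has average power at most $\alpha+\eta$ against this shift.

The variable $\ip G{z^*}=\E(\max_{z\in S}\ip gz\mid z^*)$ has mean $m(S)$ and variance at most $1$. Since $z^*\in K$, it follows that $\max_i\ip{\lambda G}{u_i}\ge\lambda\{m(S)-\eta^{-1/2}\}$ with probability at least $1-\eta$. If the power were at least $1-\beta$ at all such shifts, the average power would be at least $1-\beta-\eta>\alpha+\eta$. This is a contradiction. \qed

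\subsection{Proof of Theorem \ref{thm.sharp}}

By (\ref{gordon}) and concentration, $c_\alpha\le m+\sqrt q+\sqrt{2\log(1/\alpha)}$. At a point $t$ where $|\bdelta(t)|=\|\bdelta\|>0$, the component of $\bZ(t)$ in the direction of $\bdelta(t)$ is $N(\|\bdelta\|,1)$. Hence
\[
r_*\le r_{\max}\le c_\alpha+\sqrt{2\log(1/\beta)}\le m+C.
\]
The same argument gives $r_{*,M}\le r_{\max,M}\le m_M+C$ for every grid.

For the lower bound, fix a grid. To $\xi=\sum_ic_iu_i$ associate the alternative $\bdelta$ whose first component is $\sum_ic_i\gamma_w(t_i,\cdot)$ and whose other components vanish. Its first component equals $\ip\xi{u_i}$ at $t_i$. By the Cameron--Martin formula, the likelihood ratio of the whole process $\bZ$ is $\Lambda_\xi(X)$, where $X\in\calH$ is determined by $\ip X{u_i}=Z_1(t_i)$. Under $H_0$, the vector $X$ is standard Gaussian. Replacing a test by its null conditional expectation given $X$ preserves its level and its power at these alternatives. Thus every undetectable number is at most $r_{*,M}$.

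Since $m(S)\le\sqrt{2\log|S|}$ and $L_M\ge1$, Lemma \ref{lem.fine} gives
\begin{equation}\label{gridlower}
r_{*,M}\ge(1-\eps)m_M-C_\eps\sqrt{L_M}.
\end{equation}
Now $r_*\ge r_{*,M}$ and $L_M\le L$. By continuity of the paths, $m_M\uparrow m$ along nested grids with dense union. The theorem follows. \qed

\subsection{Proof of Theorem \ref{thm.loss}}

(i) Let $r_0>0$ be the radius of the level-$\alpha$ chi-square test of $\theta=0$ in the model $N_q(\theta,I)$. That test is maximin against $|\theta|\ge r$ for every $r>0$ \citep[Ch.~8]{LR}. For the alternatives $\bdelta=\theta\gamma_w(t_1,\cdot)$, the statistic $\bZ(t_1)\sim N_q(\theta,I)$ is sufficient. Hence
\begin{equation}\label{r0}
r_*\ge r_{*,M}\ge r_0 .
\end{equation}
Apply Lemma \ref{lem.fine} with $\eps=1/2$, and apply Lemma \ref{lem.coarse} to the resulting set $S$. This gives
\[
m_M/2\le r_{*,M}+m(S)+C,\qquad m(S)\le CL_M^{1/4}r_{*,M}+C .
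\]
With (\ref{r0}) we conclude that
\begin{equation}\label{gridloss}
m_M+1\le CL_M^{1/4}r_{*,M}.
\end{equation}
Refining the grid gives $m+1\le CL^{1/4}r_*$. Since $r_{\max}\le m+C$, part (i) follows.

(ii) We may take $\calT=[0,2]$. With independent standard normal coefficients, let
\[
w(t)=\begin{cases}
d^{-1/2}\sum_{j=1}^d\{X_j\cos(2\pi4^jt)+Y_j\sin(2\pi4^jt)\},&0\le t\le1,\\[3pt]
w(1)\cos\{\pi(t-1)/2\}+X_0\sin\{\pi(t-1)/2\},&1\le t\le2 .
\end{cases}
\]
Then $w(t)=\ip g{u(t)}$ for a curve $u$ on the unit sphere of $\mathbb R^{2d+1}$ whose length is at most $2\pi4^d+2$. Hence $V\le2^{p-1}(2\pi4^d+2)$ and $L\le Cd$.

Write the $j$th summand as $A_j\cos(2\pi4^jt-\varphi_j)$, where $A_j=(X_j^2+Y_j^2)^{1/2}$. Consider the Riesz product $\psi(t)=\prod_j\{1+\cos(2\pi4^jt-\varphi_j)\}\ge0$. An integer has at most one representation as $\sum_je_j4^j$ with $e_j\in\{-1,0,1\}$. Therefore
\begin{equation}\label{riesz}
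\int_0^1\psi=1,\qquad\int_0^1\psi w=\frac1{2\sqrt d}\sum_{j=1}^dA_j .
\end{equation}
Since $\E A_j>1$, we get $m\ge\sqrt d/2$. By concentration, $c_\alpha\ge\sqrt d/2-C$.

Take the alternative with first component $r\gamma_w(2,\cdot)$ and other components zero. It has norm $r$ and vanishes on $[0,1]$. On $[1,2]$ we have $|\bw(t)|^2\le|\bw(1)|^2+|\bw(2)|^2\sim\chi^2_{2q}$. The power of the large-sample $F_{\max}$-test is thus at most $\alpha+P(\chi_{2q}>c_\alpha-r)$. This is less than $1-\beta$ when $r\le c_\alpha-C$. Hence $r_{\max}\ge\sqrt d/2-C$.

Now consider another test. It rejects if $\bZ$ is not of the form $\Xi u(\cdot)$ for a $q\times(2d+1)$ matrix $\Xi$. Otherwise $\Xi$ is unique, and it applies the level-$\alpha$ chi-square test to the sum of squares of the entries of $\Xi$. If $\bdelta$ is not of this form, the power is $1$. If it is, the statistic is chi-square with $D=q(2d+1)$ degrees of freedom and noncentrality $\lambda\ge\|\bdelta\|^2$. Its mean is $D+\lambda$ and its variance is $2D+4\lambda$. By Chebyshev's inequality, the power is at least $1-\beta$ when $\lambda\ge C\sqrt D$. Thus $r_*\le Cd^{1/4}$.

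This proves (ii) for large $d$. For the remaining $d$, use $r_{\max}\ge r_*$ and decrease $c$. \qed

\subsection{Proof of Corollary \ref{cor.mono}}

Take $p=1$, so that $L\le\log7$. The uniform bound is Theorem \ref{thm.loss}(i), and the limit as $m\to\infty$ follows from Theorem \ref{thm.sharp}.

Let $m\to0$. Since $\E\sup_t|\bw(t)-\bw(a)|\le2qm$, the value $c_\alpha$ tends to the $(1-\alpha)$-quantile of $\chi_q$. The power at $\bdelta$ is at least $P(|N_q(\theta,I)|>c_\alpha)$, where $|\theta|=\|\bdelta\|$. Hence $\limsup r_{\max}\le r_0$, and (\ref{r0}) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm.perm}}

Note that $m\to\infty$, because $L\ge1$. Part (ii) follows from Theorem \ref{thm.sharp}, applied with $\eps/2$ and with $\beta$ arbitrarily close to $1-\alpha$.

For (i), we may assume $\gamma(t,t)=1$, because $F_n(t)$ is scale invariant. Stack the curves as $\by(t)=\bmu(t)+\bv(t)\in\mathbb R^n$. Let $Q_0$ be the centring projection and $Q$ the projection onto the between-group contrasts. Then $|Q\bmu(t)|=|\bdelta(t)|$, the residual vector is $\be=(Q_0-Q)\bv$, and $F_n(t)$ is a strictly increasing function of
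\[
\frac{|Q\by(t)|}{|Q_0\by(t)|}=\frac{|Q\by(t)|}{\{|Q\by(t)|^2+|\be(t)|^2\}^{1/2}} .
\]

Let $\Pi$ be an independent uniform permutation matrix. By (\ref{gordon}) and concentration, $\sup_t|Q\bv(t)|$ and $\sup_t|Q\Pi\bv(t)|$ are at most $m+O_P(1)$. For the same reason, and since $m^2=o(n)$, we have $|\be(t)|=\sqrt n\{1+o_P(1)\}$ uniformly in $t$.

Let $\kappa$ be the operator norm of $Q\Pi Q$. For centred unit vectors $x,y$ we have $\E(x^T\Pi y)^2=1/(n-1)$, so $\E\kappa^2\le q^2/(n-1)$. Also $Q\Pi\bmu=Q\Pi Q\bmu$, $|Q\bmu|\le|Q_0\by|+|Q\bv|$, and $|Q_0\Pi\by|=|Q_0\by|\ge|\be|$. Therefore
\[
\sup_t\frac{|Q\Pi\by(t)|}{|Q_0\Pi\by(t)|}\le\kappa+\sup_t\frac{|Q\Pi\bv(t)|+\kappa|Q\bv(t)|}{|\be(t)|}\le\{1+o_P(1)\}\frac m{\sqrt n},
\]
and the middle expression does not involve $\bmu$.

At a point with $|\bdelta(t)|\ge(1+\eps)m$, we have $|Q\by(t)|\ge(1+\eps)m-O_P(1)$. The unpermuted ratio there is at least $\{1+\eps-o_P(1)\}m/\sqrt n$. So the probability that the permuted statistic is at least the observed one tends to $0$, uniformly over these alternatives. This probability is the expectation of the permutation P-value, and Markov's inequality proves (i). \qed

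\subsection{Proof of Theorem \ref{thm.disc}}

The first chain of inequalities was obtained in the proof of Theorem \ref{thm.sharp}; see (\ref{gridlower}). The bound $r_{\max,M}\le C(\log M)^{1/4}r_{*,M}$ follows from (\ref{gridloss}) and $V_M\le2^pM$. Neither argument uses G3.

For sharpness we may assume that $M$ is large. Let $d$ be the largest integer with $3\cdot4^d\le M-1$. Use the process from the proof of Theorem \ref{thm.loss}(ii), with the grid consisting of the points $i/(M-1)$, $0\le i\le M-2$, and the point $2$. The integrands in (\ref{riesz}) are trigonometric polynomials of degree less than $3\cdot4^d$. Their integrals therefore equal their averages over the first $M-1$ grid points, and so $m_M\ge\sqrt d/2$. The same alternative and the same chi-square test as before give $r_{\max,M}\ge\sqrt d/2-C$ and $r_{*,M}\le Cd^{1/4}$. Since $d\ge c\log M$, the proof is complete. \qed

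\end{document}
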